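\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\sD}{\mathsf D}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\langle #1\rangle}

\begin{document}

\title{Mixed Optimal Control of Linear Stochastic Systems with Finitely Many Deterministic Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mixed linear quadratic problem of Hu and Tang, one controller is adapted and the other follows a single deterministic plan. We allow the latter $N$ deterministic plans, among which it chooses without anticipation. For a finite horizon, real analytic deterministic coefficients, nonnegative state weights and positive control weights, we prove an alternative. Either one plan is as good as unrestricted adapted control, or the loss is asymptotic to a positive constant times $(\log N)^{-(2r+1)}$, where the integer $r$ is smaller than the state dimension $n$. The constant comes from the largest solution of a backward stochastic differential equation (BSDE) of Peano type. It involves a universal coding function, which we bound within a factor $1.61$ when $r=0$. For constant coefficients and positive weights, the alternative extends to the infinite horizon if the adapted controller can stabilize the system alone. If instead this controller can assign the diffusion term freely, a stabilizable system can be stabilized from any given state with $\lfloor(\sqrt{8n+9}-1)/2\rfloor$ plans, and this is the best bound in terms of $n$.
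\end{abstract}

\section{Introduction and formulation of the problem}

Fix a horizon $T>0$ and a $d$-dimensional Brownian motion $(W_t)_{t\ge0}$ with augmented natural filtration $(\cF_t)$. Write $\E_t=\E[\,\cdot\,|\cF_t]$. A prime denotes transposition, $\mathbb S^n$ is the space of symmetric $n\times n$ matrices, and $R\gg0$ means that $R$ is uniformly positive definite. Logarithms are natural, and the constant $c$ may change from line to line. We regard a process $\eta$ as a random element of $L^2(0,T)$, with path norm $|\eta|_2$, and put $\|\eta\|^2=\E|\eta|_2^2$. It is adapted if its restriction to $[0,t]$ is $\cF_t$-measurable for every $t$.

The state equation in $\R^n$ is
\begin{equation}\label{state}
dX=(AX+B^1u^1+B^2u^2)\,dt+\sum_{j=1}^d(C^jX+D^{1j}u^1+D^{2j}u^2)\,dW^j,\quad X_0=x_0,
\end{equation}
where $x_0$ is deterministic and $u^i$ is adapted, square integrable and $\R^{l_i}$-valued. The cost is
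\begin{equation}\label{cost}
J(u)=\frac12\E\int_0^T\big[\ang{QX,X}+\ang{R^1u^1,u^1}+\ang{R^2u^2,u^2}\big]dt+\frac12\E\ang{GX_T,X_T}.
\end{equation}
All coefficients are deterministic, bounded and measurable, with $Q,G\ge0$ and $R^1,R^2\gg0$. We set $B=(B^1,B^2)$, $D^j=(D^{1j},D^{2j})$ and $R=\mathrm{diag}(R^1,R^2)$. Expressions such as $D'KC$ are summed over $j$.

With no further constraint, the optimal value is $V_\infty=\frac12\ang{K_0x_0,x_0}$ and the optimal feedback is $u=\Theta X$, where
\begin{equation}\label{riccati}
\begin{gathered}
\dot K+KA+A'K+C'KC+Q-\Theta'\Lambda\Theta=0,\qquad K_T=G,\\
\Lambda=R+D'KD,\qquad \Theta=-\Lambda^{-1}(B'K+D'KC).
\end{gathered}
\end{equation}
See Wonham \cite{Wonham} and Bismut \cite{Bismut}. Hu and Tang \cite{HT} require $u^1$ to be deterministic, and solve the resulting problem with two Riccati equations.

We ask what lies between these two problems. Say that a process \emph{has at most $N$ plans} if it belongs almost surely to a set of $N$ deterministic functions. Define
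\[
V_N=\inf\{J(u):\ u^1\text{ and }u^2\text{ are adapted, and }u^1\text{ has at most }N\text{ plans}\}.
\]
The plans are part of the optimization and may depend on $x_0$. They form a tree, along which the first controller moves as the noise is revealed. Thus $V_1$ is the value of Hu and Tang, and $V_1\ge V_2\ge\dots\ge V_\infty$.

Our first result (Theorem \ref{main}) is the formula
\[
\lim_{N\to\infty}(\log N)^{2r+1}(V_N-V_\infty)=\tfrac12Y_0,
\]
where $Y$ is the largest solution of a scalar BSDE. It always holds with $r=0$. It holds with larger $r$ when the noise reaches the optimal control only through $r$ integrations (Assumption \ref{order}). For analytic coefficients, either $V_1=V_\infty$ or the limit is positive for some $r\le n-1$, and each such $r$ occurs. The BSDE contains a function $\kappa_r$ which does not depend on the control system. We prove that it exists and bound $\kappa_0$ explicitly, but we do not have its exact value.

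Our second result concerns the infinite horizon, where \cite{HT} assumes that $u^2$ alone can stabilize the system. Under that assumption the formula persists. Without it, several plans may be needed just to make the cost finite. We find the worst-case number in each dimension, among stabilizable systems in which $u^2$ can assign the diffusion term (Theorem \ref{count}).

Finite menus of decisions appear in robust optimization \cite{BC}, and open-loop controls are counted in the theory of invariance entropy \cite{CK}. The closest work is on the approximation of a given process by $N$ paths. Without adaptedness, sharp asymptotics are due to Luschgy and Pag\`es \cite{LP} for Gaussian processes, including integrated Brownian motions, and to Dereich \cite{Dereich} for scalar diffusions. The ideas of cutting time into blocks and distributing the rate among them come from \cite{DS,Dereich}. He and Yuan \cite{HY} approximate laws of It\^o processes by finitely supported laws in adapted Wasserstein distance. Causal coding and control under an average information rate are studied in \cite{GP,KH}, and in \cite{GK}, where the timing of messages is free. In our problem the information budget binds on every path, timing is paid for, and the process to be followed reacts to both controllers. To our knowledge, neither the asymptotics of $V_N$ nor the number of plans needed to stabilize \eqref{state} has been determined before.

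Section 2 develops the tools. Section 3 proves the asymptotic formula, and Section 4 specializes it. Section 5 treats the infinite horizon.

\section{Adapted processes with finitely many plans}

Throughout, $r\ge0$ is an integer, and
\[
q=2r+1,\qquad p=2r+2.
\]

\subsection{Two approximation lemmas}

\begin{lemma}\label{prune}
Let $\eta$ be adapted with $\E|\eta|_2^4\le m^4$. Let $S$ be a finite set of paths with $\PP(\eta\notin S)\le\alpha$, where $\alpha>0$. Then some adapted $\tilde\eta$ with at most $\#S+1$ plans satisfies $\|\eta-\tilde\eta\|^2\le7m^2\sqrt\alpha$.
\end{lemma}

\begin{proof}
Remove from $S$ the paths of norm greater than $m\alpha^{-1/4}$, add the zero path, and list the result as $y_1,y_2,\dots$. The event $F$ that $\eta$ is not in this list has probability at most $2\alpha$. Put $\tau_a=\sup\{t\le T:\eta=y_a\text{ a.e. on }[0,t]\}$. Let $a(t)$ be the least index maximizing $\tau_a\wedge t$. It is $\cF_t$-measurable. Set $\tilde\eta=y_{a(T)}$.

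If $\max_a\tau_a<t$, then $a(T)=a(t)$. Otherwise both $y_{a(T)}$ and $y_{a(t)}$ agree with $\eta$ on $[0,t]$. Hence $\tilde\eta$ is adapted. It equals $\eta$ off $F$, so
\[
\|\eta-\tilde\eta\|^2\le2\E[|\eta|_2^2;F]+2m^2\alpha^{-1/2}\PP(F)\le(2\sqrt2+4)m^2\sqrt\alpha.\qedhere
\]
\end{proof}

The next lemma uses a quantizer of adjustable range, in the spirit of \cite{BL}.

\begin{lemma}\label{zoom}
Let $z_i=M_iz_{i-1}+\nu_i$, $1\le i\le k$, be random vectors in $\R^m$. Assume that the $M_i$ are deterministic, with operator norms at most $M$, where $M\ge1$. Let $0<\theta\le1/(4M)$. There are Borel functions $\hat z_i$ of $(z_0,\dots,z_i)$ such that
\[
\Big(\sum_{i=0}^k|z_i-\hat z_i|^2\Big)^{1/2}\le\theta\Big[2^{1-k}+4\Big(\sum_{i=1}^k|\nu_i|^2\Big)^{1/2}\Big].
\]
On the event that $|z_0|$ and all $|\nu_i|$ are at most $2^{k-2}$, the sequence $(\hat z_i)$ takes at most $(c/\theta)^{2mk}$ values, with $c=c(m)$.
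\end{lemma}

\begin{proof}
Put $s_0=2^{-k}$, and round $z_0$ to a point $\hat z_0$ of the lattice $\theta s_0m^{-1/2}\mathbb Z^m$. Fix a $\theta$-net of the unit ball with at most $(3/\theta)^m$ points. Given $\hat z_{i-1}$, put $a_i=z_i-M_i\hat z_{i-1}$. Let $s_i$ be the least integer power of $2$ that is at least $\max(s_{i-1}/2,|a_i|)$. Set $\hat z_i=M_i\hat z_{i-1}+s_ig_i$, where $g_i$ is a net point nearest to $a_i/s_i$.

Then $|z_i-\hat z_i|\le\theta s_i$. Consequently $|a_i|\le|\nu_i|+s_{i-1}/4$, and
\[
s_i\le s_{i-1}/2+2|\nu_i|.
\]
The triangle inequality in $\ell^2$ gives the error bound. On the stated event, $s_i\le2^k$ by induction. The nonnegative integers $1+\log_2(s_i/s_{i-1})$ then have sum at most $3k$. This leaves at most $\binom{4k}{k}\le16^k$ sequences $(s_i)$. There are at most $(c4^k/\theta)^m$ values of $\hat z_0$ and $(3/\theta)^{mk}$ sequences $(g_i)$.
\end{proof}

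\subsection{Integrated Brownian motion}

Put $Z^s_t=\int_s^t\frac{(t-v)^r}{r!}\,dW_v$ and $Z=Z^0$. Let $H$ denote Shannon entropy. For a matrix $\sigma$ with $d$ columns and $h\ge0$, define
\[
\sD(\sigma,h)=\inf\Big\{\E\int_0^1|\sigma Z_t-\eta_t|^2dt:\ \eta\text{ adapted with finitely many plans},\ H(\eta)\le h\Big\}.
\]
Let $I=[s,s+\delta]$, and let the matrix $\sigma$ and the path $\pi$ be $\cF_s$-measurable. Let $\eta$ be adapted with finitely many plans, and let $H_I$ be the random entropy of the conditional law of $\eta|_I$ given $\cF_s$. Freezing $W|_{[0,s]}$ and using Brownian scaling, we get
\begin{equation}\label{cond}
\E_s\int_I|\sigma Z_t^s+\pi_t-\eta_t|^2dt\ge\delta^p\,\sD(\sigma,H_I).
\end{equation}

\begin{lemma}\label{kappa}
The limit $\kappa_r(\sigma)=\lim_{h\to\infty}h^q\sD(\sigma,h)$ exists. It is finite, continuous, homogeneous of degree two, and positive for $\sigma\ne0$. Moreover, $h^q\sD(\sigma,h)/\kappa_r(\sigma)\to1$ uniformly over nonzero $\sigma\in\R^{l_1\times d}$.
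\end{lemma}

\begin{proof}
Take $\delta=1/k$ and $z_i=(\delta^{j-r}Z^{(j)}_{i\delta})_{0\le j\le r}$, where $Z^{(j)}$ is the $j$th time derivative. By Taylor's formula, $z_i=Mz_{i-1}+\nu_i$ with a fixed matrix $M$ and centered Gaussian $\nu_i$ satisfying $\E|\nu_i|^2\le c\delta$. On $[i\delta,(i+1)\delta]$ we have $Z_t=\delta^rM(t)z_i+Z_t^{i\delta}$, with $M(t)$ deterministic and bounded. Approximate $Z_t$ by $\delta^rM(t)\hat z_i$, with $\hat z_i$ from Lemma \ref{zoom}, and apply Lemma \ref{prune}. The result has at most $e^{ck}$ plans and squared error at most $ck^{-q}$. Multiplying it by $\sigma$ gives
\begin{equation}\label{crude}
h^q\sD(\sigma,h)\le c|\sigma|^2.
\end{equation}

Fix $\sigma\ne0$. By scaling,
\begin{equation}\label{ftau}
f(\tau):=\inf_{h\ge0}\big[\tau^p\sD(\sigma,h)+qh\big]=\inf_\eta\Big[\E\int_0^\tau|\sigma Z-\eta|^2dt+qH(\eta)\Big].
\end{equation}
The chain rule gives $H(\eta)\ge H(\eta|_{[0,s]})+\E H_{[s,\tau]}$. With \eqref{cond}, this shows that $f$ is superadditive. By \eqref{crude}, $f(\tau)\le c\tau$. Also $f(1)>0$. Indeed, the likeliest plan of $\eta$ has probability at least $e^{-H(\eta)}$. So $f(1)=0$ would give deterministic paths $y_m$ with $\sigma Z-y_m\to0$ in probability, which is impossible. By Fekete's lemma, $f(\tau)/\tau\to p\gamma$ for some $\gamma\in(0,\infty)$.

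Taking $\tau=h/\gamma$ in \eqref{ftau} gives $\liminf h^q\sD(\sigma,h)\ge\gamma^p$. Conversely, let $h_\tau$ attain the infimum within $1$. Let $(a,b)$ be a limit point of the bounded family $(\tau^q\sD(\sigma,h_\tau),h_\tau/\tau)$ as $\tau\to\infty$. Using $h_\tau$ as a candidate for $f(s\tau)$, we obtain $s^pa+qb\ge ps\gamma$ for all $s>0$, with equality at $s=1$. Hence $a=b=\gamma$. Since $\sD$ is nonincreasing in $h$, it follows that $h^q\sD(\sigma,h)\to\gamma^p$.

Finally, put $d_h=(h^q\sD(\cdot,h))^{1/2}$. Adding two approximations and using \eqref{crude}, we have for $0<a<1$
\[
d_h(\tilde\sigma)\le(1-a)^{-q/2}d_{(1-a)h}(\sigma)+ca^{-q/2}|\tilde\sigma-\sigma|.
\]
Applied in both directions, this shows that $d_{h_m}(\sigma_m)\to\kappa_r(\sigma)^{1/2}$ whenever $\sigma_m\to\sigma$ and $h_m\to\infty$. So $\kappa_r$ is continuous and the convergence is uniform on the unit sphere. The identity $\sD(a\sigma,h)=a^2\sD(\sigma,h)$ finishes the proof.
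\end{proof}

\subsection{A BSDE of Peano type}

In this subsection $T\le\infty$. Let $\gamma\ge0$ be progressively measurable, with $\int_0^T\gamma\,dt\in L^{pm}$ for some $m>1$. Consider
\begin{equation}\label{bsde}
Y_t=\E_t\int_t^Tp\,\gamma_sY_s^{q/p}\,ds.
\end{equation}
Solutions are understood to be nonnegative and continuous, with $\sup_tY_t\in L^m$. The zero process is always one. Fan, Hu and Tang \cite{FHT} prove uniqueness for equations of this type when the terminal value is positive. We also start from a positive terminal value, and use a verification argument of the kind found in optimal liquidation \cite{AJK}.

\begin{lemma}\label{alloc}
Equation \eqref{bsde} has a largest solution $Y$, and
\begin{equation}\label{dual}
Y_0=\inf_\rho\E\int_0^T\gamma^p\rho^{-q}dt=\sup_\mu\Big[\E\int_0^Tp\,\gamma\mu^{q/p}dt-q\mu_0\Big].
\end{equation}
Here $\rho\ge0$ is progressively measurable with $\int_0^T\rho\,dt\le1$ almost surely, and $\gamma^p\rho^{-q}=0$ where $\gamma=0$. The process $\mu$ is a martingale with values in a compact subset of $(0,\infty)$. In particular,
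\begin{equation}\label{Ybounds}
\Big(\E\int_0^T\gamma\,dt\Big)^p\le Y_0\le\Big(\int_0^T(\E\gamma^p)^{1/p}dt\Big)^p.
\end{equation}
\end{lemma}

\begin{proof}
Young's inequality gives
\begin{equation}\label{young}
\gamma^p\rho^{-q}\ge p\gamma\mu^{q/p}-q\mu\rho.
\end{equation}
Since $\E\int\mu\rho\,dt=\E[\mu_T\int\rho\,dt]\le\mu_0$, the supremum is at most the infimum.

Write \eqref{bsde} as $Y=\mathcal TY$, and let $\underline Y$ be any solution. The iterates of the monotone map $\eps+\mathcal T$, started at $\eps+\underline Y$, increase. By the inequalities of Doob and H\"older, the $L^m$ norms $a_j$ of their suprema satisfy $a_{j+1}\le\eps+ca_j^{q/p}$, and so are bounded. The limit solves $Y^\eps=\eps+\mathcal TY^\eps$. As $\eps\downarrow0$, it decreases to a solution $\widetilde Y\ge\underline Y$ of \eqref{bsde}.

Define
\[
x_t=\exp\Big(-\int_0^t\gamma\,(Y^\eps)^{-1/p}ds\Big),\qquad\rho=-\dot x,\qquad\mu=Y^\eps x^{-p}.
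\]
Then $\int\rho\,dt\le1$, and $\mu\ge\eps$ is a local martingale by It\^o's formula. Moreover $\mu\rho=\gamma\mu^{q/p}=\gamma^p\rho^{-q}$. Let $\tau_j=\inf\{t:\mu_t\ge j\}\wedge T$, which equals $T$ for large $j$ almost surely. From $d(\mu x)=x\,d\mu-\mu\rho\,dt$ we get
\[
\E\int_0^{\tau_j}\mu\rho\,dt=Y_0^\eps-\E[(\mu x)_{\tau_j}].
\]
Thus the infimum is at most $Y_0^\eps$. Since $\mu x=(Y^\eps)^{1/p}\mu^{q/p}$,
\[
\E[(\mu x)_{\tau_j}]\le(\E Y^\eps_{\tau_j})^{1/p}(Y_0^\eps)^{q/p}\longrightarrow\eps^{1/p}(Y_0^\eps)^{q/p}.
\]
Using the stopped martingales, we see that the supremum is at least $Y_0^\eps-p\eps^{1/p}(Y_0^\eps)^{q/p}$. Hence both equal $\widetilde Y_0$.

Let $Y$ be the solution constructed from $\underline Y=0$. For any other $\underline Y$, the difference $\widetilde Y-Y$ is a nonnegative supermartingale starting from $0$. So $\underline Y\le\widetilde Y=Y$. Constant $\mu$ and deterministic $\rho$ give \eqref{Ybounds}.
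\end{proof}

\section{Asymptotics of the optimal value}

\subsection{Local form of the unrestricted optimal control}

Split $\Lambda=(\Lambda_{ab})$ and the rows $\Theta^1,\Theta^2$ of $\Theta$ according to $(u^1,u^2)$. Put
\[
\widehat\Lambda=\Lambda_{11}-\Lambda_{12}\Lambda_{22}^{-1}\Lambda_{21},\quad\Gamma=\widehat\Lambda^{1/2}\Theta^1,\quad\bA=A+B\Theta,\quad\bC^j=C^j+D^j\Theta.
\]
The matrix $\widehat\Lambda$ is the Schur complement used in \cite{HT}, evaluated here at $K$. The unrestricted optimal state solves
\[
dX^*=\bA X^*dt+\beta\,dW,\qquad\beta=(\bC^1X^*,\dots,\bC^dX^*).
\]
Set $\xi=\Gamma X^*$. For a control $u$ with state $X$, put $e=u-\Theta X$ and $\Delta=X-X^*$. Completing the square gives
\begin{equation}\label{square}
\begin{split}
2(J(u)-V_\infty)&=\|\Lambda^{1/2}e\|^2\\
&=\|\widehat\Lambda^{1/2}u^1-\xi-\Gamma\Delta\|^2+\|\Lambda_{22}^{1/2}(e^2+\Lambda_{22}^{-1}\Lambda_{21}e^1)\|^2.
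\end{split}
\end{equation}
We use grids $t_i=i\delta$, with $\delta=T/k$ and $I_i=[t_i,t_{i+1})$. Since $\Delta_0=0$ and $d\Delta=(\bA\Delta+Be)dt+\sum_j(\bC^j\Delta+D^je)dW^j$, the usual estimates give
\begin{equation}\label{Delta}
\sum_i\E\sup_{t\in I_i}|\Delta_t-\Delta_{t_i}|^2\le c\|e\|^2,\qquad\E\sup_t|\Delta_t|^4\le c\,\E|e|_2^4.
\end{equation}

\begin{assume}\label{order}
Put $\Gamma_0=\Gamma$ and $\Gamma_{i+1}=\dot\Gamma_i+\Gamma_i\bA$. For each $i<r$, the function $\Gamma_i$ is Lipschitz, and $\Gamma_i\beta=0$ for almost every $(t,\omega)$.
\end{assume}

For $r=0$ this imposes nothing. In general it gives $\xi^{(i)}=\Gamma_iX^*$ for $i\le r$. Define
\begin{equation}\label{gamma}
\sigma_t=\Gamma_r(t)\beta_t\in\R^{l_1\times d},\qquad\gamma_t=\kappa_r(\sigma_t)^{1/p}.
\end{equation}
As $\gamma\le c|X^*|^{2/p}$, Lemma \ref{alloc} applies. For $t\in I_i$, put $\pi_t=\E_{t_i}\xi_t$ and $\bar Z_t=Z_t^{t_i}$.

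\begin{lemma}\label{local}
Under Assumption \ref{order}, the following hold as $k\to\infty$.

(a) If $\bar\sigma$ equals an $\cF_{t_i}$-measurable matrix $\bar\sigma_i$ on each $I_i$, then
\[
\|\xi-\pi-\bar\sigma\bar Z\|\le\delta^{q/2}\big(\|\sigma-\bar\sigma\|+o(1)\big).
\]

(b) For small $\theta>0$, there is an adapted $\hat\pi$ with $\|\pi-\hat\pi\|\le c\theta\delta^{q/2}$ and $\E|\hat\pi|_2^4\le c$. It takes at most $(c/\theta)^{ck}$ values outside an event of probability at most $c2^{-k}$. The constants do not depend on $\theta$ or $k$.
\end{lemma}

\begin{proof}
Let $\Psi(t,s)$ be the transition matrix of $\bA$. On $I_i$,
\begin{equation}\label{innov}
\xi_t-\pi_t=\int_{t_i}^t\Gamma(t)\Psi(t,s)\beta_s\,dW_s.
\end{equation}
Put $F(v,s)=\Gamma_r(v)\Psi(v,s)-\Gamma_r(s)$. The difference $\Gamma(t)\Psi(t,s)\beta_s-\frac{(t-s)^r}{r!}\sigma_s$ equals $F(t,s)\beta_s$ if $r=0$. If $r\ge1$, Taylor's formula and Assumption \ref{order} show that it equals
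\[
\int_s^t\frac{(t-v)^{r-1}}{(r-1)!}F(v,s)\beta_s\,dv.
\]
Continuity of translations in $L^2$ gives $\iint_{0<v-s<\delta}|F(v,s)|^2dv\,ds=o(\delta)$. By It\^o's isometry and the Cauchy--Schwarz inequality, this difference contributes $o(\delta^{q/2})$ to the norm. Replacing $\sigma_s$ by $\bar\sigma_s$ contributes at most $\delta^{q/2}\|\sigma-\bar\sigma\|$. This proves (a).

For (b), let $z_i$ consist of $X^*_{t_i}$ and the vectors $\delta^{j-r}\xi^{(j)}_{t_i}$, $j<r$. Expand each $\xi^{(j)}$ by Taylor's formula, with an integral remainder in $\xi^{(r)}=\Gamma_rX^*$. We obtain
\[
z_i=M_iz_{i-1}+\nu_i,\qquad\E|\nu_i|^4\le c\delta^2,\qquad\pi_t=\delta^rM(t)z_i\quad(t\in I_i),
\]
where $\nu_i=z_i-\E_{t_{i-1}}z_i$. The matrices $M_i$ and $M(t)$ are deterministic and bounded uniformly in $k$. Set $\hat\pi_t=\delta^rM(t)\hat z_i$, with $\hat z_i$ from Lemma \ref{zoom}. Its pathwise error bound gives both moment estimates. Markov's inequality bounds the probability of the exceptional event by $ck^{2r}4^{-k}$.
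\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
Let $T<\infty$, and let Assumption \ref{order} hold. Let $Y$ be the largest solution of \eqref{bsde}, with $\gamma$ given by \eqref{gamma}. Then
\[
\lim_{N\to\infty}(\log N)^{2r+1}(V_N-V_\infty)=\tfrac12Y_0.
\]
The limit is positive if and only if $\|\sigma\|>0$.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{Ybounds}.

\medskip\noindent\emph{Step 1: the lower bound.}
Put $L=\log N$. Fix $\eps\in(0,1)$ and a martingale $\mu$ as in \eqref{dual}. By Lemma \ref{kappa} and monotonicity, there is $h_*>0$ such that
\[
\sD(\varsigma,h)\ge(1-\eps)\kappa_r(\varsigma)(h+h_*)^{-q}\quad\text{for all matrices }\varsigma\text{ and all }h\ge0.
\]
Take $k=\lceil\eps L/h_*\rceil$. Let $\bar\sigma_i$ be the average of $\sigma$ over $I_{i-1}$, with $\bar\sigma_0=0$. Then $\|\sigma-\bar\sigma\|\to0$.

Let $u$ be any control for which $\eta=\widehat\Lambda^{1/2}u^1$ has at most $N$ plans. Put $\bar\Delta=\Delta_{t_i}$ on $I_i$. By \eqref{square}, \eqref{Delta} and Lemma \ref{local}(a),
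\begin{equation}\label{low1}
\mathcal R:=\|\eta-\pi-\Gamma\bar\Delta-\bar\sigma\bar Z\|\le(1+c\sqrt\delta)\sqrt{2(J(u)-V_\infty)}+o(L^{-q/2}),
\end{equation}
uniformly in $u$. On $I_i$, the path $\pi+\Gamma\bar\Delta$ is $\cF_{t_i}$-measurable. Put $\rho_i=(H_{I_i}+h_*)/(L\delta)$. Then \eqref{cond} and \eqref{young} yield
\begin{equation}\label{low2}
\frac{L^q\mathcal R^2}{1-\eps}\ge\E\sum_i\delta\,\kappa_r(\bar\sigma_i)\rho_i^{-q}\ge\E\sum_i\delta\big[p\,\kappa_r(\bar\sigma_i)^{1/p}\mu_{t_i}^{q/p}-q\mu_{t_i}\rho_i\big].
\end{equation}

Let $N_i$ be the number of plans that agree with $\eta$ on $[0,t_i]$. The variables $\ell_i=\log(N_i/N_{i+1})$ are nonnegative and $\cF_{t_{i+1}}$-measurable, and $\sum_i\ell_i\le L$. Given $\cF_{t_i}$, the ratios $N_{i+1}/N_i$ attached to the possible values of $\eta|_{I_i}$ have sum at most one. Gibbs' inequality therefore gives $H_{I_i}\le\E_{t_i}\ell_i$. Since $\mu$ is a bounded continuous martingale,
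\[
\E\sum_i\mu_{t_i}H_{I_i}\le\E\sum_i\mu_{t_{i+1}}\ell_i+L\,\E\max_i|\mu_{t_{i+1}}-\mu_{t_i}|\le L(\mu_0+o(1)).
\]
Insert this in \eqref{low2}. Using \eqref{low1} and the continuity and quadratic growth of $\kappa_r$, we obtain
\[
\liminf_N2L^q(V_N-V_\infty)\ge(1-\eps)\Big[\E\int_0^Tp\gamma\mu^{q/p}dt-q(1+\eps)\mu_0\Big].
\]
Let $\eps\to0$ and take the supremum over $\mu$. By \eqref{dual}, the lower limit is at least $Y_0$.

\medskip\noindent\emph{Step 2: approximation of $\xi$.}
Fix $\eps>0$. Truncate a nearly optimal $\rho$ in \eqref{dual} from above and below. This gives constants $\rho_\pm$ and a process $\rho$ with
\[
0<\rho_-\le\rho\le\rho_+,\qquad\int_0^T\rho\,dt\le1+\eps,\qquad\E\int_0^T\gamma^p\rho^{-q}dt\le Y_0+\eps.
\]
Next fix a large number $b$, depending only on $\eps$, $\rho$ and the system. Then choose a right-continuous adapted step process $\tilde\sigma$, with finitely many paths, such that
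\[
b^{q/2}\|\sigma-\tilde\sigma\|\le\eps,\qquad\E\int_0^T\kappa_r(\tilde\sigma)\rho^{-q}dt\le Y_0+2\eps.
\]
Now let $L\to\infty$ be a real parameter and $k=\lceil TL/b\rceil$, so that $L\delta\to b$. Put $\bar\sigma_i=\tilde\sigma_{t_i}$. Let $\rho_i$ be the average of $\rho$ over $I_{i-1}$, with $\rho_0=\rho_-$, and put $h_i=\lceil L\delta\rho_i\rceil$. For large $L$,
\[
b\rho_-/2\le h_i\le b\rho_++1,\qquad\sum_ih_i\le(1+\eps)L+k.
\]

The pairs $(\bar\sigma_i,h_i)$ lie in a finite set independent of $L$. Since $b$ is large, Lemma \ref{kappa} provides, for each pair $(\varsigma,h)$ in this set, an adapted approximation of $\varsigma Z$ on $[0,1]$ with finitely many plans, entropy at most $h$, and squared error at most $(1+\eps)\kappa_r(\varsigma)h^{-q}$. Apply the one for $(\bar\sigma_i,h_i)$ to the Brownian motion $\delta^{-1/2}(W_{t_i+\delta\,\cdot}-W_{t_i})$. Multiply it by $\delta^{q/2}$ and transfer it to $I_i$. This defines an adapted process $\zeta$, with $|\zeta|_2$ bounded and
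\[
L^q\|\bar\sigma\bar Z-\zeta\|^2\le(1+\eps)\E\sum_i\delta\,\kappa_r(\bar\sigma_i)\rho_i^{-q}.
\]
Take $\hat\pi$ from Lemma \ref{local}(b) with $\theta=b^{-q}$. Put $\eta^0=\hat\pi+\zeta$ and $w=\eta^0-\xi$. For $b$ large, Lemma \ref{local} gives
\begin{equation}\label{wbound}
\limsup_LL^{q/2}\|w\|\le\big[(1+\eps)(Y_0+2\eps)\big]^{1/2}+2\eps.
\end{equation}

We count the values of $\eta^0$. Let $e^{-\iota_i}$ be the conditional probability, given $\cF_{t_i}$, of the value taken by $\zeta|_{I_i}$. The $\iota_i$ are bounded independently of $L$, and $\E_{t_i}\iota_i\le h_i$. By Azuma's inequality,
\[
\sum_i\iota_i\le(1+2\eps)L+k
\]
outside an event of probability exponentially small in $L$. For a fixed sequence of pairs, the weights $\exp(-\sum_i\iota_i)$ of the possible paths of $\zeta$ have sum at most one. So at most $e^{(1+2\eps)L+k}$ of these paths obey the bound. There are $O((b\rho_++1)^k)$ sequences of pairs. Taking $\hat\pi$ into account, we find that outside an exponentially unlikely event the number of values of $\eta^0$ is at most
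\begin{equation}\label{number}
\exp\big\{(1+2\eps)L+ck\log b+O(1)\big\},
\end{equation}
with $c$ independent of $b$ and $\tilde\sigma$.

\medskip\noindent\emph{Step 3: the reaction of the state.}
Put $e^1=\widehat\Lambda^{-1/2}w$ and $e^2=-\Lambda_{22}^{-1}\Lambda_{21}e^1$, and apply the control $u=\Theta X+e$. By \eqref{square},
\begin{equation}\label{ideal}
2(J(u)-V_\infty)=\|w\|^2,\qquad\widehat\Lambda^{1/2}u^1=\eta^0+\Gamma\Delta.
\end{equation}
The term $\Gamma\Delta$ may be as large as $w$, but it can be followed with few additional plans. Apply Lemma \ref{zoom} to $z_i=\Delta_{t_i}$, with $M_i=I$ and $\theta=1/4$, and put $\hat\Delta=\hat z_i$ on $I_i$. By \eqref{Delta},
\[
\|\Delta-\hat\Delta\|^2\le c\delta(\|w\|^2+4^{-k})=o(L^{-q}).
\]
Outside an exponentially unlikely event, $\eta^0+\Gamma\hat\Delta$ still obeys the count \eqref{number}, with a larger $c$. We take $b$ so large that $cTb^{-1}\log b\le\eps$. By Lemma \ref{zoom}, Lemma \ref{local}(b) and \eqref{Delta}, the fourth moment of $|\eta^0+\Gamma\hat\Delta|_2$ grows at most polynomially in $L$. Lemma \ref{prune} now gives, for large $L$, an adapted $\eta$ with at most $e^{(1+4\eps)L}$ plans and
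\[
\|\eta-\widehat\Lambda^{1/2}u^1\|=o(L^{-q/2}).
\]

Replace $u^1$ by $\widehat\Lambda^{-1/2}\eta$ and keep the process $u^2$. By \eqref{square}, $\sqrt{2(J-V_\infty)}$ is the norm of a continuous affine function of the control. It therefore changes by $o(L^{-q/2})$. Take $L=(\log N)/(1+4\eps)$, use \eqref{wbound}, and let $\eps\to0$. This gives $\limsup2(\log N)^q(V_N-V_\infty)\le Y_0$.
\end{proof}

The sign conditions on the weights were used only to obtain a bounded solution of \eqref{riccati} with $\Lambda\gg0$. The theorem therefore also holds for singular weights whenever such a solution exists.

\section{Particular cases}

\subsection{Analytic coefficients}

\begin{theorem}\label{analytic}
Let $T<\infty$, and let all coefficients be real analytic on $[0,T]$. Then exactly one of the following holds.

(i) $V_1=V_\infty$.

(ii) Assumption \ref{order} holds with $\|\sigma\|>0$ for some $r\in\{0,\dots,n-1\}$, and
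\[
V_N-V_\infty\sim\tfrac12Y_0\,(\log N)^{-(2r+1)},\qquad0<Y_0<\infty.
\]
In particular, if one plan does not give the value $V_\infty$, then no finite number of plans does.
\end{theorem}

\begin{proof}
The functions $K$, $\bA$ and $\Gamma_i$ are analytic. If $\|\Gamma_i\beta\|>0$ for some $i<n$, let $r$ be the least such $i$. Theorem \ref{main} then gives (ii), which excludes (i).

Otherwise, put $F(t)=\Gamma(t)\Psi(t,0)$, so that $F^{(i)}(t)=\Gamma_i(t)\Psi(t,0)$. Let $E_m(t)=\bigcap_{i<m}\ker F^{(i)}(t)$, with $E_0=\R^n$. Off a finite set of times, $E_0,\dots,E_{n+1}$ have constant dimensions. Hence $E_m=E_{m+1}$ there for some $m\le n$. If $y(t)$ is a smooth section of $E_m$, differentiating $F^{(i)}y=0$ for $i<m$ shows that $\dot y\in E_m$. So $E_m$ is locally constant. For each nonexceptional $s$, we thus have $F(t)E_m(s)=0$ for $t$ near $s$, and for all $t$ by analyticity.

For almost every $(s,\omega)$, the columns of $\Psi(0,s)\beta_s$ lie in $E_n(s)\subset E_m(s)$. Therefore $\Gamma(t)\Psi(t,s)\beta_s=0$. By \eqref{innov} with $k=1$, the process $\xi$ is deterministic. So is $\Theta^1X^*$, and (i) follows.
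\end{proof}

\subsection{The case $r=0$}

\begin{theorem}\label{bounds}
Let $|\sigma|_*$ be the sum of the singular values of the matrix $\sigma$. Then
\[
\tfrac12|\sigma|_*^2\le\kappa_0(\sigma)\le\tfrac38\log(\pi e)\,|\sigma|_*^2,\qquad\text{where }\tfrac38\log(\pi e)<0.805.
\]
\end{theorem}

By \eqref{dual}, for $r=0$ this determines $Y_0$ within a factor $1.61$ from the explicit equation \eqref{bsde} with $\gamma=|\Gamma\beta|_*$. For comparison, the constant for scalar Brownian motion without adaptedness is $2/\pi^2$ \cite{LP}. The proof uses two standard tools: the entropy power inequality, as in \cite{KH}, and dithering \cite{Ziv}.

\begin{proof}
After rotations, the squared error is $\sum_js_j^2d_j$. Here the $s_j$ are the positive singular values, and $d_j=\E\int_0^1|W^j-\eta^j|^2dt$.

Let $\mathcal G_t$ be generated by $\eta|_{[0,t\wedge1]}$. Fix $j$ and put $P(t)=(2\pi e)^{-1}\exp(2\mathsf h(W_t^j|\mathcal G_t))$, where $\mathsf h$ is differential entropy. Then $P(t)\le t$ and $\int_0^1P\,dt\le d_j$. The conditional entropy power inequality bounds the mutual information: for $\eps>0$,
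\[
2I(W^j_{t+\delta};\mathcal G_{t+\delta}\,|\,\mathcal G_t)\ge\log^+\frac{P(t)+\delta}{P(t+\delta)}\ge\log\frac{P(t)+\delta+\eps}{P(t+\delta)+\eps}.
\]
Take $\delta=1/k$, sum over $t=s+i\delta$ with $0\le i<k$, and average over $s\in(0,\delta)$. The chain rule and Jensen's inequality give
\[
2I(W^j;\eta)\ge\delta^{-1}\log\Big(1+\frac{\delta}{d_j+\eps}\Big)-\log(1+2/\eps).
\]
The $W^j$ are independent, so $\sum_jI(W^j;\eta)\le H(\eta)\le h$. Letting $\delta\to0$, we get
\[
2h+d\log(1+2/\eps)\ge\sum_j\frac1{d_j+\eps}\ge\frac{|\sigma|_*^2}{\sum_js_j^2(d_j+\eps)}.
\]
The choice $\eps=h^{-2}$ proves the lower bound.

For the upper bound, first take $d=1$ and $\sigma=1$. Put $a=\sqrt{3\delta}$, and let $U_i$ be auxiliary independent uniform variables on $[0,a)$. Set $\hat W_0=0$. For $i\ge1$, let $\hat W_i$ be the point of $U_i+a\mathbb Z$ nearest to $W_{i\delta}$. The rounding errors are uniform, and independent of each other and of $W$. Using $\hat W_i$ on $[i\delta,(i+1)\delta)$ gives squared error at most $\delta/2+a^2/12=3\delta/4$.

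The increment $\hat W_i-\hat W_{i-1}$ has variance at most $3\delta/2$. Its residue modulo $a$ is uniform and determined by $U$. Hence its entropy given $U$ is at most $\mathsf h(\hat W_i-\hat W_{i-1})-\log a\le\frac12\log(\pi e)$. Fix a favorable value of $U$, and clip at a high level to get finitely many plans. In \eqref{ftau} this gives
\[
f(\tau)\le\frac{3\tau^2}{4k}+\frac k2\log(\pi e).
\]
Optimizing over $k$ proves the scalar bound. In general, give coordinate $j$ the entropy $hs_j/|\sigma|_*$.
\end{proof}

\subsection{A closed formula, and examples of every order}

Suppose that $\sigma_t$ is a bounded deterministic matrix times a scalar geometric Brownian motion $\chi_t$ with bounded deterministic coefficients. This is the case whenever $n=1$ and $x_0\ne0$. Put $g=(\E\gamma^p)^{1/p}$. Since $\chi_t^2/\E\chi_t^2$ is a martingale, the process $(\chi_t^2/\E\chi_t^2)(\int_t^Tg\,ds)^p$ solves \eqref{bsde}. By maximality and \eqref{Ybounds},
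\[
Y_0=\Big(\int_0^T\big(\E\kappa_r(\sigma_t)\big)^{1/p}dt\Big)^p.
\]

Now fix $0\le r<n$. Let $\mathbf e_i$ be the standard basis, and let $\mathsf S$ be the shift with $\mathsf S\mathbf e_1=0$ and $\mathsf S\mathbf e_{i+1}=\mathbf e_i$. Take $d=1$, $D=0$, $B^1=\mathbf e_1$, $B^2=0$, $R=I$, $G=I$, $x_0=\mathbf e_{r+1}$, and
\[
A=\mathsf S-3I+\mathbf e_1\mathbf e_1',\qquad C=\mathbf e_{r+1}\mathbf e_{r+1}',\qquad Q=6I-\mathsf S-\mathsf S'-\mathbf e_1\mathbf e_1'-C>0.
\]
Then $K=I$ and $\Gamma_i=-\mathbf e_1'(\mathsf S-3I)^i$. Assumption \ref{order} holds with $\sigma=-\chi$, where $d\chi=\chi(-3\,dt+dW)$ and $\chi_0=1$. Hence
\[
V_N-V_\infty\sim\frac{\kappa_r(1)}2\Big(\int_0^Te^{-5t/p}dt\Big)^p(\log N)^{-(2r+1)}.
\]
So every exponent allowed by Theorem \ref{analytic} occurs with constant coefficients.

\section{The infinite time horizon}

Let $T=\infty$, with constant coefficients, $Q>0$, $R>0$ and no terminal cost. The cost is finite exactly when $X$ and $u$ are square integrable on $[0,\infty)$. We then say that $u$ stabilizes the system from $x_0$.

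We use the following standard facts (see \cite{SY}). The value $V_\infty$ is finite for every $x_0$ if and only if some constant feedback makes the system exponentially stable in mean square. The system is then called stabilizable. In that case the algebraic form of \eqref{riccati} has a solution $K>0$ whose feedback $\Theta$ is stabilizing, and \eqref{square} holds for controls of finite cost. Under a stabilizing feedback, square integrable forcing produces a square integrable state, with a linear bound on its norm.

\subsection{The adapted controller can stabilize the system}

\begin{theorem}\label{infinite}
Assume, as in \cite{HT}, that the system with $u^1=0$ is stabilizable. Then the alternative of Theorem \ref{analytic} holds for $T=\infty$, with $\Gamma_i=\Gamma\bA^i$.
\end{theorem}

\begin{proof}
If $\Gamma\bA^i\beta=0$ for all $i<n$, then $\xi$ is deterministic by the Cayley--Hamilton theorem, and $V_1=V_\infty$. Otherwise, let $r$ be the first index for which this fails.

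We have $\E|X_t^*|^2\le ce^{-at}$ for some $a>0$, and $\E|X_t^*|^4\le ce^{ct}$. By interpolation, $\E|X_t^*|^{2m}$ decays exponentially for some $m>1$. So Lemma \ref{alloc} applies. In the rest of the proof $T$ is a positive integer, and $Y^T$ is the largest solution on $[0,T]$. The supremum formula in \eqref{dual} gives $Y_0^T\uparrow Y_0$.

Restricted to $[0,T]$, formula \eqref{square} describes the finite-horizon problem with $G=K$. Hence $\liminf2(\log N)^q(V_N-V_\infty)\ge Y_0^T$ by Theorem \ref{main}. This proves the lower bound.

For the upper bound, note that $u^1$ may be changed by any adapted square integrable $v$ at the price of changing $\sqrt{J-V_\infty}$ by at most $c\|v\|$. Indeed, it suffices to let $u^2$ apply its stabilizing feedback to the resulting change of state.

Take $\eta^0$ and $w$ from Step 2 of the proof of Theorem \ref{main} on $[0,T]$, and extend both by zero. Define $u$ as in Step 3. Then
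\[
2(J(u)-V_\infty)=\|w\|^2,\qquad\widehat\Lambda^{1/2}u^1=\eta^0+\Gamma\Delta+\xi1_{[T,\infty)}.
\]
By stability, $\|\Delta1_{[2T,\infty)}\|^2\le ce^{-aT}\|w\|^2$ with $c$ independent of $T$, and we discard this part. Step 3, run on $[0,2T]$, replaces $\eta^0+\Gamma\Delta1_{[0,2T]}$ by a process with at most $e^{(1+4\eps)L}$ plans, with error $o(L^{-q/2})$.

It remains to approximate $\xi1_{[T,\infty)}$. Repeat the proof of Lemma \ref{local} on $[j,j+1]$, with $k_j$ steps and a fixed $\theta$. The second moments of $X^*$ are now bounded by $ce^{-aj}$, and the fourth by $ce^{cj}$. Applying Lemma \ref{prune} to $\hat\pi$, we approximate $\xi$ on $[j,j+1]$ with at most $e^{ck_j}$ plans and squared error at most
\[
ck_j^{-q}e^{-aj}+ce^{cj}2^{-k_j/2}.
\]
Use $k_j=\lfloor L/j^2\rfloor$ for $T\le j\le L^{1/4}$, and use the zero process afterwards. Altogether this takes at most $e^{cL/T}$ plans. The squared error is at most $cL^{-q}\sum_{j\ge T}j^{2q}e^{-aj}+o(L^{-q})$. Choose $L=(\log N)/(1+4\eps+c/T)$. Let $N\to\infty$, then $\eps\to0$, and then $T\to\infty$.
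\end{proof}

\subsection{The number of plans needed for stabilization}

Stabilizability of the full system does not ensure that any $V_N$ is finite. Consider $dX=(X+u^1)dt+X\,dW$, and suppose that a control with finitely many plans has finite cost. Let $0=s_0<\dots<s_m$ include all the times at which two plans separate, and put $s_{m+1}=\infty$. By right continuity of the filtration, $u^1|_{[s_i,s_{i+1})}$ is $\cF_{s_i}$-measurable. We have $d(e^{-t}X)=e^{-t}(u^1dt+X\,dW)$, and $e^{-t}X_t\to0$ in $L^2$. If $e^{-t}X_t$ vanishes at $s_{i+1}$, then $\int_{s_i}^{s_{i+1}}e^{-t}X\,dW$ is $\cF_{s_i}$-measurable, so $X=0$ on that interval. Backward induction gives $x_0=0$.

The situation changes under the following condition. It is the rank condition from Peng's theory of exact controllability \cite{Peng}, imposed here on $u^2$ alone.

\begin{assume}\label{rank}
The map $u^2\mapsto(D^{21}u^2,\dots,D^{2d}u^2)$ from $\R^{l_2}$ to $\R^{n\times d}$ is onto.
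\end{assume}

\begin{theorem}\label{count}
Let the system be stabilizable and satisfy Assumption \ref{rank}. Put
\[
N(n)=\max\Big\{N:\frac{N(N+1)}2\le n+1\Big\}=\Big\lfloor\frac{\sqrt{8n+9}-1}2\Big\rfloor.
\]
Then $V_{N(n)}<\infty$ for every $x_0$. For every $n$ there are such a system, with suitable $d,l_1,l_2$, and an initial state for which $V_N=\infty$ whenever $N<N(n)$.
\end{theorem}

Step 1 below is related to Sun's Hautus-type criterion \cite{Sun}. Step 3 adapts the rank reduction argument of Barvinok \cite{Barvinok} and Pataki \cite{Pataki}.

\begin{proof}
Replace $u^2$ by the diffusion coefficients $v^1,\dots,v^d$, together with the component $v^0$ of $u^2$ in the kernel of the map in Assumption \ref{rank}. This invertible linear change leaves $X$ and $u^1$ unchanged. The system becomes
\[
dX=\Big(A_0X+\sum_{j=1}^dA_jv^j+B_1u^1+B_0v^0\Big)dt+\sum_{j=1}^dv^jdW^j.
\]
Let $d\Phi=-\Phi(A_0dt+\sum_jA_jdW^j)$, with $\Phi_0=I$. It\^o's formula gives
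\begin{equation}\label{adjoint}
x_0=\E[\Phi_tX_t]-\E\int_0^t\Phi_s(B_1u_s^1+B_0v_s^0)\,ds.
\end{equation}
Solving a linear BSDE, we see that any square integrable $\cF_t$-measurable $\chi$ can be reached at time $t$ from $\E[\Phi_t\chi]$, with $u^1=0$ and $v^0=0$.

Let $\cV_0$ be the space of initial states that can be stabilized with $u^1=0$ and $v^0=0$. Let $\cV_1\supset\cV_0$ be the space of those that can be stabilized with deterministic $u^1$. Since $\E\Phi_t=e^{-tA_0}$, both are invariant under $A_0$. For $y\in\cV_0$ we also have $\E[\Phi_tW_t^j]y\in\cV_0$. Dividing by $t$ and letting $t\to0$ shows that $A_j\cV_0\subset\cV_0$. Similarly, $\cV_1$ contains the ranges of $\int_0^te^{-sA_0}B_i\,ds$, and hence those of $B_0$ and $B_1$.

\medskip\noindent\emph{Step 1: on $\R^n/\cV_0$, the second moment of $\Phi_t$ grows subexponentially.}
In this step $u^1=0$ and $v^0=0$. Conditioning on $\cF_t$ shows that a square integrable trajectory stays in $\cV_0$, and so do its $v^j$. The subsystem on $\cV_0$ is therefore stabilizable. Using its stabilizing feedback, we can lift any square integrable trajectory of the quotient system to one in $\R^n$. Thus no nonzero state of the quotient can be stabilized.

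Work on the quotient, assumed nontrivial, with the same notation. The semigroup $\Pi\mapsto\E[\Phi_t\Pi\Phi_t']$ preserves nonnegative matrices. If its growth exponent $\lambda$ were positive, the Perron--Frobenius theorem for cones would give $0\ne\Pi\ge0$ with
\[
-A_0\Pi-\Pi A_0'+\sum_jA_j\Pi A_j'=\lambda\Pi.
\]
Choose $y$ with $\Pi y\ne0$. Then $X_t=e^{-\lambda t}\Pi\Phi_t'y$ and $v_t^j=-e^{-\lambda t}\Pi A_j'\Phi_t'y$ solve the state equation, and
\[
\E|X_t|^2\le ce^{-2\lambda t}\,y'\E[\Phi_t\Pi\Phi_t']y\le ce^{-\lambda t}.
\]
It\^o's formula for $|X|^2$ shows that the $v^j$ are square integrable too. So $\Pi y$ can be stabilized, a contradiction.

\medskip\noindent\emph{Step 2: every state can be steered into $\cV_1$.}
Put $\mathcal M_t=\{\E[\Phi_t\chi]:\chi\in L^2(\cF_t;\cV_1)\}$. These spaces contain $\cV_1$ and increase with $t$, because $\E[\Phi_s\chi]=\E[\Phi_te^{(t-s)A_0}\chi]$ for $\cF_s$-measurable $\chi$ and $s<t$. Hence they equal a fixed space $\mathcal M$ for large $t$.

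Apply \eqref{adjoint} with a stabilizing feedback of the full system. The integral lies in $\mathcal M$. By Step 1, $\E[\Phi_tX_t]$ tends to zero modulo $\cV_0\subset\mathcal M$. Therefore $\mathcal M=\R^n$. Fix $t>0$ with $\mathcal M_t=\R^n$.

\medskip\noindent\emph{Step 3: a short representation.}
Let $\mathcal E$ be the linear space of matrices $\E[\Phi_t\vartheta]$, with $\vartheta$ scalar, bounded and $\cF_t$-measurable. By Step 2 and the density of bounded variables, we can write
\[
x_0=y_0+\sum_{a=1}^k\alpha_ay_a,\qquad\alpha_a\in\mathcal E,\quad y_0,\dots,y_k\in\cV_1.
\]
Take $k\ge0$ minimal. Then $y_1,\dots,y_k$ are linearly independent, so $\dim\cV_1\ge k$. We claim that the linear map
\[
\mathbb S^k\to\R^n/\cV_1,\qquad M\mapsto\sum_{a,b}M_{ab}\,\alpha_ay_b,
\]
is injective. Otherwise its kernel contains a matrix $M$ with eigenvalue $1$. Then $x_0\equiv\sum_{a,b}(I-M)_{ab}\alpha_ay_b$ modulo $\cV_1$. Since $I-M$ has rank less than $k$, factoring it gives a shorter representation. This proves the claim. Hence $k(k+1)/2\le n-k$, which is equivalent to $k+1\le N(n)$.

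\medskip\noindent\emph{Step 4: construction of $k+1$ plans.}
Write $\alpha_a=\E[\Phi_t\vartheta_a]$. For small $\eps>0$, the variables $\phi_a=(k+1)^{-1}+\eps\vartheta_a$, $1\le a\le k$, are nonnegative and have sum at most one. Since $\cF_t$ is atomless, the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW} gives disjoint events $F_a\in\cF_t$ with $\E[\Phi_t1_{F_a}]=\E[\Phi_t\phi_a]$. Put
\[
\chi=e^{tA_0}y_0+\eps^{-1}\sum_{a=1}^k\Big(1_{F_a}-\frac1{k+1}\Big)y_a.
\]
Then $\E[\Phi_t\chi]=x_0$, and $\chi$ takes at most $k+1$ values, all in $\cV_1$. Steer $x_0$ to $\chi$ with $u^1=0$. From time $t$ on, use a stabilizing control with deterministic first component for the value reached. The resulting $u^1$ has at most $k+1$ plans, and the cost is finite.

\medskip\noindent\emph{Step 5: sharpness.}
We may assume that $k=N(n)-1\ge1$. Take $d=l_1=k$ and the state $(\chi,\Xi)\in\R^k\times\mathbb S^k$, with
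\[
d\chi=(\chi+u^1)\,dt+v\,dW,\qquad d\Xi=(\Xi+v+v')\,dt+\sum_j\Upsilon^jdW^j.
\]
Here $u^2=(v,\Upsilon)$, with $v\in\R^{k\times k}$ and $\Upsilon^j\in\mathbb S^k$, so Assumption \ref{rank} holds. The dimension is $k(k+3)/2\le n$. Any remaining coordinates are taken stable and decoupled, with their own diffusion controls. The system is stabilizable: with $\Upsilon=0$, a constant $v$ brings $\Xi$ to zero at time $1$, and then $u^1$ brings $\chi$ to zero with $v=0$.

Every control of finite cost satisfies
\[
U:=\int_0^\infty e^{-s}u_s^1ds=-\chi_0-\int_0^\infty e^{-s}v_s\,dW_s,\qquad\Xi_0=-\E\int_0^\infty e^{-s}(v_s+v_s')\,ds.
\]
If $u^1$ has at most $k$ plans, then $U$ takes at most $k$ values in $\R^k$. So $y'U$ is constant for some $y\ne0$. It\^o's isometry gives $y'v=0$, and hence $y'\Xi_0y=0$. For $\Xi_0=I$ this is impossible, so $V_k=\infty$.
\end{proof}

\end{document}
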